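# Instrumental variables estimation beyond the first event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive hazards, an instrumental variable identifies the effect of an exposure on the first of several competing events, without a model for the unmeasured confounders. Later events, such as death after diagnosis, are harder to study because the exposure influences who comes to be at risk of them. We show that the additive model can remove this selection bias too, and we determine what this requires of the instrument. With a rank-preserving or monotone random-coefficient first stage, an instrument with $m+1$ levels identifies the effects on the next event if and only if the exposure affected fewer than $m$ of the earlier events. The confounders and the event history may act on all hazards in an arbitrary way. Beyond the threshold, identification fails at every data-generating law. For effects that vary with the time since the previous event, we give a closed-form recursive estimator. It is root-$n$ consistent and asymptotically Gaussian at each fixed law, and it attains the minimax rate for the $k$th event, which is $n^{-1/(2k)}$.

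*Keywords:* Additive hazards; Competing risk; Index event bias; Instrumental variable; Multi-state model; Unobserved confounding.

## 1 Introduction

Observational studies of disease progression face unobserved confounding twice. As in any observational study, the exposure may share unmeasured causes with the outcome. In addition, the onset of disease shares unmeasured causes with its course. If the exposure affects onset, exposed and unexposed patients then differ in prognosis even when the exposure was randomised. This is known as index event bias. An instrumental variable (IV) addresses the first problem, but a variable that is a valid IV in the population is generally invalid among patients.

For a single event time, IV methods are well developed. Tchetgen Tchetgen et al. (2015) gave two-stage estimators under additive hazards. Martinussen et al. (2017) dispensed with the exposure model and let the effect vary over time. Martinussen and Vansteelandt (2020) treated competing risks, and showed that the effects on all causes can be estimated by one joint recursion that leaves the role of the confounders unspecified. Later work covers survivor bias (Vansteelandt et al., 2018), treatment switching (Ying and Tchetgen Tchetgen, 2023) and time-varying treatments with competing risks (Li et al., 2026). All these methods stop at the first event. They use the fact that, under additive hazards, conditioning on *no event having occurred* can be undone by a weight that is free of the confounders. The same weight fails once we condition on an event that did occur.

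Methods for later events rely on other assumptions. Corrections for index event bias in genetic studies use many variants and restrict how their effects on onset relate to their effects on progression (Dudbridge et al., 2019; Cai et al., 2022; see Mitchell et al., 2023, for a review). Abbring and van den Berg (2003) use multiplicative frailties that are independent of the covariates. Saha et al. (2021) use an IV in a multi-state model for screening, in which the benefit begins only after early detection. The additive hazards mediation analysis of Aalen et al. (2020) excludes unmeasured confounding of mediator and outcome.

Here we ask how far along an event history the additive model of Martinussen and Vansteelandt (2020) can take us, still with no model for how the confounders affect the hazards. The answer rests on one observation. After their exponential weighting, the density of an event history is a *polynomial* in the exposure. Its coefficients depend on the confounders, but its degree is just the number of events in the history that the exposure affects. An ordinary IV removes polynomials of degree zero. Later events need instruments that remove polynomials of higher degree. For death after diagnosis, three randomised doses are enough, as are two genetic variants that act additively on the exposure. Two doses are never enough if the exposure affects diagnosis.

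Seeking weights that are orthogonal to everything a latent variable can generate is the idea behind functional differencing (Bonhomme, 2012). Products of centred instruments were used by Sun et al. (2023) to handle invalid instruments. To our knowledge, the identification result, its converse and the minimax rate below are new.

Section 2 gives the model and the identification threshold. Section 3 gives the estimator and its large sample properties. Section 4 works through an example and Section 5 discusses limitations. The two longer proofs are in the Appendix.

## 2 Model specification and identification

### 2.1 The model

Let $X$ be a bounded exposure, scaled to lie in $[0,1]$, and let $G$ be the instrument. Let $U$ collect the unmeasured variables, which may be of any dimension, with $G$ independent of $U$. Measured covariates are suppressed; this section can be read conditionally on them.

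We view an event history as a sequence of at most $K$ competing risk experiments. Let $T_k$ be the waiting time between events $k-1$ and $k$, let $\delta_k$ be the type of event $k$, and put $H_k=(T_1,\delta_1,\dots,T_k,\delta_k)$. We write $h=(t_1,j_1,\dots,t_k,j_k)$ for a value of $H_k$, and $h_i$ for its first $i$ events.

The types that can follow $h$ form a known finite set $\mathcal J(h)$. This set depends only on the types in $h$, and is empty after a terminal event. Follow-up also ends if a waiting time exceeds $\tau$. The cause-specific hazards of the next event are

$$\lambda_j(t\mid h,X,G,U)=\psi_j(t,h,U)+\beta_j(t,h)X,\qquad j\in\mathcal J(h),\quad 0\le t\le\tau. \tag{1}$$

The functions $\psi_j$ and $\beta_j$ are measurable and otherwise unspecified. Throughout we assume, for some constants $\underline\lambda<\overline\lambda$, that

$$0<\underline\lambda\le\psi_j(t,h,u)+\beta_j(t,h)x\le\overline\lambda\qquad\text{for all }x\in[0,1]. \tag{P}$$

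For $K=1$, (1) is the confounder-conditional model from which Martinussen and Vansteelandt (2020) derive their structural model. For $K>1$ it includes illness–death models, recurrent events and general multi-state models, with no Markov assumption. Loss to follow-up can be one of the terminal types, and may then depend on $U$.

Define
$$B_j(t,h)=\int_0^t\beta_j(s,h)\,ds,\qquad B=\sum_jB_j,\qquad A(h)=\sum_{i=1}^kB(t_i,h_{i-1}),$$
and $S(t,h,u)=\exp\{-\sum_j\int_0^t\psi_j(s,h,u)\,ds\}$. Write $\beta_{(i)}=\beta_{j_i}(t_i,h_{i-1})$ for the effect on the $i$th event of $h$, and define $\psi_{(i)}$ and $S_{(i)}$ likewise. We call that event *affected* if $\beta_{(i)}\ne0$, and let $d(h)$ be the number of affected events in $h$.

Given $X=x$ and $U=u$, the density of $H_k$ at $h$ is $e^{-A(h)x}p(x,h,u)$, where

$$p(x,h,u)=\prod_{i=1}^kS_{(i)}\{\psi_{(i)}+\beta_{(i)}x\}. \tag{2}$$

This is a polynomial in $x$ of degree $d(h)$. By (P), its leading coefficient $\ell(h,u)$ is non-zero and has a sign that does not depend on $u$.

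Let $f(t,h\mid G,X)$ be the conditional density of $H_k$ at $h$ jointly with the event $T_{k+1}>t$. Let $f_j(t,h\mid G,X)$ be the conditional density of $H_{k+1}$ at $(h,t,j)$. Both are observable. With $p=p(X,h,U)$, they satisfy

$$e^{(A+B)X}f=E(pS\mid G,X),\qquad e^{(A+B)X}(f_j-\beta_jXf)=E(pS\psi_j\mid G,X). \tag{3}$$

### 2.2 Instruments of higher order

**Definition.** A bounded variable $W=w(G,X)$ is an *instrument of order $m$* if

$$E(WX^r\mid U)=0,\qquad r=0,\dots,m-1, \tag{4}$$

and $\kappa(U)=E(WX^m\mid U)$ is not almost surely zero. It is *monotone* if $\kappa(U)\ge0$.

A relevant IV gives the instrument $G-E(G)$ of order one. If $W$ has order $m$ and $1\le r\le m$, then $WX^{m-r}$ has order $r$, with the same $\kappa$. Higher orders arise under familiar first-stage assumptions.

*Example 1 (rank preservation).* Let $X=\xi(G,V)$, where $V$ is a uniformly distributed component of $U$ and $\xi(g,\cdot)$ is strictly increasing, as in Imbens and Newey (2009). Then $\xi(g,\cdot)$ is the quantile function of $X$ given $G=g$, so $V$ is an identified function of $(G,X)$. Suppose $G$ takes each of the values $g_0,\dots,g_m$ with positive probability, and put $x_l=\xi(g_l,V)$. Set
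$$\kappa=\prod_{l<l'}|x_l-x_{l'}|,\qquad W=\sum_{l=0}^m\frac{1(G=g_l)}{P(G=g_l)}\,\frac{\kappa}{\prod_{l'\ne l}(x_l-x_{l'})},$$
with $W=0$ when $\kappa=0$. Then $E\{W\phi(X)\mid U\}$ is $\kappa$ times the $m$th divided difference of $\phi$. So $W$ is monotone of order $m$ provided $P(\kappa>0)>0$. The same formula applies to a trial with $m+1$ randomised doses $x_l$.

*Example 2 (random coefficients).* Let $X=\alpha_0(U)+\alpha_1(U)G$, where $\alpha_1\ge0$ is not almost surely zero and $G$ is bounded with at least $m+1$ support points. Let $W$ be the monic orthogonal polynomial of degree $m$ in $G$. It is monotone of order $m$, with $\kappa=\alpha_1^mE(W^2)$.

*Example 3 (several instruments).* Let $X=\alpha_0(U)+\sum_{l=1}^m\alpha_l(U)G_l$, with $\alpha_l>0$ for $l\ge1$ and independent, bounded, non-constant $G_l$. Then $W=\prod_l\{G_l-E(G_l)\}$ is monotone of order $m$, with $\kappa=m!\prod_l\alpha_l\operatorname{var}(G_l)$.

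### 2.3 Identification

**Proposition 1.** *If $W$ has order greater than $d(h)$, then for every $t$ and $j$,*

$$E\{We^{(A+B)X}f\}=0,\qquad E\{We^{(A+B)X}(f_j-\beta_jXf)\}=0. \tag{5}$$

*If its order is $d(h)+1$, then also*

$$a(t,h):=E\{WXe^{(A+B)X}f\}=E\{\kappa(U)\ell(h,U)S(t,h,U)\}, \tag{6}$$

*which is non-zero for every $t$ when $W$ is monotone.*

*Proof.* By (3), the three expectations are $E(WpS)$, $E(WpS\psi_j)$ and $E(WXpS)$. Given $U$, the factors $S$ and $\psi_j$ are constant and $p$ is a polynomial in $X$ of degree $d(h)$. Conditioning on $U$ and using (4) gives (5) and (6). The last claim holds because $\ell S$ is non-zero and of constant sign. $\square$

For the empty history and $W=G-E(G)$, the second equation in (5) is the estimating equation of Martinussen and Vansteelandt (2020).

**Theorem 1.** *A monotone instrument $W$ of order $m$ identifies the exposure effects after every history with fewer than $m$ affected events. Precisely, suppose that another model of the form (1), with effects $\tilde\beta_j$ and a confounder $\tilde U$ for which (4) holds, generates the same observed data law. Then $\tilde\beta_j(t,h)=\beta_j(t,h)$ for all $j$ and almost every $(t,h)$ with $d(h)<m$.*

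*Proof.* We first discard a null set of histories. For almost every $h$ and all integers $r\ge0$, the two models agree on $E\{WX^rf(0,h\mid G,X)\}$. They also agree on $E\{WX^rf_j(t,h\mid G,X)\}$ for almost every $t$. Since $f(t)=f(0)-\sum_j\int_0^tf_j$, they agree on $E(WX^rf)$ for every $t$. By power series expansion, these equalities persist when a factor $e^{bX}$ is inserted, simultaneously for all real $b$.

Now use induction on the number of events in $h$, where $d=d(h)<m$. The induction hypothesis applies to all proper initial segments of $h$. By Fubini's theorem it gives, for almost every such $h$, that $\tilde A(h)=A(h)$ and $\tilde\beta_{(i)}=\beta_{(i)}$ for each $i$. Hence $h$ has $d$ affected events in both models. Since (5) uses only (4), it holds in both models with $W'=WX^{m-1-d}$. Put
$$\Phi(t,b)=E\big[W'e^{\{A(h)+b\}X}f(t,h\mid G,X)\big].$$
The functions $B(\cdot,h)$ and $\tilde B(\cdot,h)$ are continuous, vanish at zero and solve $\Phi(t,b)=0$. The derivative $\partial\Phi/\partial b$ is jointly continuous and equals $a(t,h)\ne0$ at $b=B(t,h)$. So $\Phi$ is strictly monotone in $b$ in a neighbourhood of each point of this curve.

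The set of times at which $B=\tilde B$ is therefore open, closed and non-empty, and so it equals $[0,\tau]$. The second equation in (5) now gives $(\tilde\beta_j-\beta_j)a(t,h)=0$ for almost every $t$. $\square$

Monotonicity serves only to ensure that $a$ does not vanish along $h$ and its initial segments. It can be replaced by that relevance condition.

Absolute risks follow from the hazard differences. To state this we read (1) causally, so that it continues to hold when the exposure is set by intervention, and we suppose that nobody is lost to follow-up. Let $N_j$ and $R$ be the counting process and the at-risk indicator for the next event.

**Corollary 1.** *Under the conditions of Theorem 1, the following are identified for almost every $h$ with $d(h)<m$.*

*(a) The cumulative incidence of a next event of type $j$ among subjects with history $h$, had their exposure been set to $x$ from then on. It equals*

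$$E\Big[\int_0^te^{B(s,h)(X-x)}\{dN_j(s)-(X-x)R(s)\,dB_j(s,h)\}\,\Big|\,H_k=h\Big]. \tag{7}$$

*(b) In Example 1 with $\kappa>0$ almost surely, the density of a non-terminal history $h$ jointly with $T_{k+1}>t$, had the exposure been set from baseline to $x$ in the hazards of non-terminal events and to $x^*$ in those of terminal events.*

*Proof.* In (a), the counterfactual version of $f_j$ is $e^{-AX-Bx}E\{pS(\psi_j+\beta_jx)\mid G,X\}$. By (3) this equals $e^{B(X-x)}\{f_j-(X-x)\beta_jf\}$, which gives (7).

In (b), the density is $E\{p(x,h,U)S(t,h,U)\}$ times an exponential factor that involves only identified effects. The polynomial $x\mapsto E\{p(x,h,U)S(t,h,U)\mid V\}$ has degree less than $m$. By (3) and the independence of $G$ and $U$, its values at $x_0,\dots,x_m$ are identified. Interpolate and average over $V$. $\square$

In an illness–death model, (b) gives the total, direct and indirect effects on survival from a three-level instrument. Exposure, illness and death may all share unmeasured causes.

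### 2.4 Sharpness

The converse needs no special choice of hazards, and it leaves the first stage untouched.

**Theorem 2.** *Consider any model satisfying (1) and (P). Suppose that either*

*(i) given $U$, the exposure takes at most $m$ values $x_1(U),\dots,x_m(U)$; or*

*(ii) $(G,X)$ takes finitely many values and there is no instrument of order $m$.*

*Then there is a function $\eta(h)\ge0$, positive exactly when $d(h)\ge m-1$, with the following property. Every measurable $\tilde\beta$ with*
$$|\tilde\beta_j(t,h)-\beta_j(t,h)|\le\eta(h)\quad\text{for all }j,t,h$$
*is the effect in a model of the form (1) that generates the same observed data law. That model satisfies (P), possibly with other constants. Its confounder is $(U,Z)$, where $Z$ is a vector of independent random signs that is independent of $(G,X,U)$.*

The proof is in the Appendix. Combining Theorem 1 with case (i), applied with $m+1$ in place of $m$, gives the exact threshold.

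**Corollary 2.** *In Examples 1 and 2, let $G$ take exactly $m+1$ values. Then, up to null sets, the effects after history $h$ are identified if and only if $d(h)<m$.*

Case (i) also shows that the effect of a binary exposure is not identified after an affected event, however rich the instrument. This applies to the HIP screening trial analysed by Martinussen and Vansteelandt (2020): if screening changes the rate of diagnosis, model (1) alone cannot reveal its effect on mortality after diagnosis.

Case (ii) shows that some restriction on the first stage is unavoidable. Let $G$ and $X$ take finitely many values, with $X$ a function of $(G,U)$. Suppose that every non-decreasing response pattern $g\mapsto x_g$ has positive probability. Comparing patterns that differ at a single $g$, equation (4) with $m=2$ forces both $w(g,x)$ and $xw(g,x)$ to be free of $x$. Hence $w=0$, and there is no instrument of order two.

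## 3 Estimation and large sample properties

Fix a sequence of non-terminal types $j_1,\dots,j_{m-1}$, with $m\le K$, and call it the path. For estimation we add two conditions.

* **(E1)** Along the path, the effects on the $k$th event depend only on the waiting time: $\beta_j(t,h)=\beta_{kj}(t)$ for $k\le m$. For $i<m$, the function $\beta_{ij_i}$ does not change sign. Its sign is unknown, and it may be zero.
* **(E2)** Monotone instruments $W_1,\dots,W_m$ of orders $1,\dots,m$ are known functions of $(G,X)$.

The functions $\psi_j$ remain arbitrary. Condition (E2) holds with randomised doses, and in Examples 2 and 3 when the law of $G$ is known. Let $\mathcal C$ be the class, assumed non-empty, of all such models with a given law of $(G,X)$, given $W_1,\dots,W_m$ and given constants in (P).

Write $B_{kj}(t)=\int_0^t\beta_{kj}$ and $B_k=\sum_jB_{kj}$. Let $N_{kj}(t)$ and $R_k(t)$ be the counting process and the at-risk indicator for the $k$th event, on the waiting time scale. Both are zero for subjects who have not had the first $k-1$ events of the path.

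Split $n$ independent subjects into $m$ groups of equal size, and let $\mathbb P_k$ denote the average over group $k$. For $k=1,\dots,m$ in turn, Proposition 1 suggests the recursion

$$\hat B_{kj}(t)=\int_0^t\frac{\mathbb P_k\big[W_{\hat d+1}\,e^{\{\hat A_k+\hat B_k(s-)\}X}\,dN_{kj}(s)\big]}{\mathbb P_k\big[W_{\hat d+1}\,e^{\{\hat A_k+\hat B_k(s-)\}X}\,R_k(s)X\big]},\qquad \hat A_k=\sum_{i<k}\hat B_i(T_i). \tag{8}$$

Here $\hat B_k=\sum_j\hat B_{kj}$, and an increment with zero denominator is set to zero.

The integer $\hat d$ counts the earlier effects that are too large to ignore. To define it, fix $M>1$ and consider the $k$ disjoint intervals
$$(\gamma,M\gamma],\qquad \gamma=M^ln^{-1/(2k)},\quad l=0,\dots,k-1.$$
At least one of them contains none of the $k-1$ numbers $|\hat B_{ij_i}(\tau)|$, $i<k$. Take the first such interval, and let $\hat d$ be how many of these numbers lie above it.

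Finally, repeat the calculation for each of the $m$ cyclic rotations of the groups. Let $\bar B_{kj}$ be the average of the results.

**Theorem 3.** *Let $k\le m$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,\tau]$.*

*(a) Under each fixed model in $\mathcal C$ and for each $M>1$, the processes $n^{1/2}(\bar B_{kj}-B_{kj})$ are asymptotically linear and converge jointly to a zero-mean Gaussian process.*

*(b) There is a constant $C$, not depending on $M$, such that*
$$\limsup_{n\to\infty}\ \sup_{\mathcal C}\ P\big(\|\bar B_{kj}-B_{kj}\|_\infty>M^kn^{-1/(2k)}\big)\le CM^{-1/2}.$$

*(c) For each $t\in(0,\tau]$ there is a $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check B}\ \sup_{\mathcal C}\ P\big(|\check B-B_{kj}(t)|\ge cn^{-1/(2k)}\big)\ge1/4.$$

The proof is in the Appendix, where (A7) determines the influence function.

Parts (a) and (c) differ because an earlier effect can be too large to ignore and yet too small to correct for precisely. For $k=2$, ignoring an earlier effect of size $\beta$ causes a bias of order $\beta$. Correcting for it gives a standard error of order $n^{-1/2}/\beta$, because the denominator (6) is proportional to $\beta$. The two balance at $\beta=n^{-1/4}$.

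## 4 Numerical illustration

The following exact calculation shows both the bias and its removal. Let $U$ equal 1 or 3 with equal probability, and randomise $X$ to $0$, $1/2$ or $1$. Let the hazard of illness be $U+2X$, and let the hazard of death after illness be $U+0.1X$. The exposure thus harms patients. For illness at time zero and waiting time zero, the observable quantities are as follows.

| Dose $x$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| Illness density $f$ | 2 | 3 | 4 |
| Joint density of illness and death $f_j$ | 5 | 7.15 | 9.4 |
| Death hazard among patients $f_j/f$ | 2.50 | 2.38 | 2.35 |

The exposure appears protective, because the additional patients that it creates are less frail than the others. With only the doses 0 and 1, a population with no frailty and an effect of $-0.15$ at this point would explain the data equally well. With all three doses, (5) applies the weights $(1,-2,1)$ and recovers the truth:
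$$\beta=\frac{5-2(7.15)+9.4}{0-2(\tfrac12)(3)+4}=0.1.$$
The calculation uses no knowledge of the distribution of $U$ or of its effect on either hazard.

## 5 Concluding remarks

The additive model that permits IV analysis of competing risks also permits IV analysis of whole event histories. Each affected event raises the required order of the instrument by one.

Linearity of (1) in the exposure is essential, since later effects are recovered from curvature in the observed dose–response relation. A non-linear effect would bias the estimator. An instrument of higher order than needed supplies further equations (5), with which the model can be checked.

The method also needs strong instruments. In Example 2 the denominator (6) involves the $m$th power of the first-stage coefficient, so dose-ranging trials are a more promising application than single weak genetic variants. We have not studied efficiency, finite sample behaviour, or the extra variability that arises when $W$ must be estimated.

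## Appendix: Proofs of Theorems 2 and 3

### Proof of Theorem 2

*Step 1: lowering the degree.* We work with series $q(x,u)=\sum_rc_r(u)x^r$ that have bounded measurable coefficients. Write $q\sim q'$ if $E\{q(X,U)\mid G,X\}=E\{q'(X,U)\mid G,X\}$ almost surely. This relation is preserved under multiplication by functions of $x$. Let $\mathcal P$ be the Banach space of such polynomials of degree less than $m$, with norm $\sum_r\sup_u|c_r(u)|$.

There is a bounded linear map $Q$, taking bounded functions $c(u)$ into $\mathcal P$, with $Qc\sim x^mc$. In case (i), take
$$Qc=c(u)\Big[x^m-\prod_{l=1}^m\{x-x_l(u)\}\Big].$$

In case (ii), let $\mathcal V=\{E(q\mid G,X):q\in\mathcal P\}$, a subspace of the finite-dimensional space $L^2(G,X)$. Any $W$ orthogonal to $\mathcal V$ satisfies (4). As there is no instrument of order $m$, it also satisfies $E(WX^m\mid U)=0$. Hence $X^mE\{c(U)\mid G,X\}\in\mathcal V$. Define $Qc$ as the image of this element under a fixed linear right inverse of the map $\mathcal P\to\mathcal V$.

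Define a bounded operator on $\mathcal P$ by $\Lambda q=xq-c_{m-1}x^m+Qc_{m-1}$, so that $\Lambda q\sim xq$. For a general series put $\Pi q=\sum_r\Lambda^rc_r$. Then
$$\Pi q\in\mathcal P,\qquad \Pi q\sim q,\qquad \|\Pi q\|\le\sum_r\|\Lambda\|^r\sup_u|c_r(u)|,$$
and $\Pi$ is the identity on $\mathcal P$. We apply $\Pi$ only to finite sums of polynomials multiplied by exponentials $e^{bx}$, for which these series converge.

*Step 2: adding an undetectable confounder.* Let $Z_1,\dots,Z_K$ be independent fair signs, and let $E_Z$ denote averaging over them. With $J_i=|\mathcal J(h_{i-1})|$, put
$$\psi^*_j(t,h_{i-1},u,z)=\psi_j(t,h_{i-1},u)-\frac{\varepsilon z_i}{1+\varepsilon J_iz_it}.$$
For small $\varepsilon>0$, the hazards $\psi_j^*+\beta_jx$ are bounded and bounded away from zero. The survival factor becomes $S^*=S(1+\varepsilon J_iz_it)$. Writing $\lambda_{(i)}=\psi_{(i)}+\beta_{(i)}x$, the polynomial (2) becomes
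$$p^*=\prod_iS_{(i)}\big\{\lambda_{(i)}+\varepsilon z_i(J_it_i\lambda_{(i)}-1)\big\}.$$
Each $z_i$ occurs in one factor only. Averaging over $Z$ therefore returns the original densities, and the observed data law is unchanged.

For any set $I$ of events of $h$, averaging factor by factor gives
$$E_Z\Big\{p^*\prod_{i\notin I}(J_it_i-Z_i/\varepsilon)\Big\}=\prod_iS_{(i)}\prod_{i\in I}\lambda_{(i)}.$$
Suppose $d(h)\ge m-1$. Let $\nu(h)$ be the smallest $|\beta_{(i)}|$ among the first $m-1$ affected events, with $\nu=1$ if $m=1$. Take for $I$ the first $r$ affected events, $r=0,\dots,m-1$. This yields polynomials of degrees $0,\dots,m-1$ whose coefficients are bounded and whose leading coefficients are bounded away from zero, uniformly in $u$.

Solving the triangular system gives a linear map $\Xi_h$, from $\mathcal P$ to bounded functions of $(u,z)$, such that

$$E_Z(p^*\,\Xi_hq)=q\qquad\text{for all }q\in\mathcal P. \tag{A1}$$

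The norm of $\Xi_h$ has a bound that depends on $h$ only through $\nu(h)$. Note that $\nu(h)$ does not change when $h$ is extended.

*Step 3: changing the effects.* For $d(h)<m-1$, set $\tilde\psi_j=\psi_j^*$. For the other histories we define $\tilde\psi_j$ by induction on the number of events. The $O(\eta)$ terms below are uniform in $(t,u,z)$ and depend on $h$ only through $\nu(h)$. Put
$$\theta_j=\tilde\beta_j-\beta_j,\qquad \Delta(t)=\tilde A(h)-A(h)+\sum_j\int_0^t\theta_j(s,h)\,ds.$$
Let $\tilde p$ be the polynomial (2) of the new model. The induction hypothesis is

$$\tilde p=p^*+O(\eta)\ \text{ coefficientwise},\qquad E_Z\tilde p\sim e^{\Delta(0)x}E_Zp^*. \tag{A2}$$

It holds when $d(h)$ first reaches $m-1$, since then $\tilde p=p^*$ and $\Delta(0)=0$.

For bounded functions $\phi(u,z)$, let $\Gamma\phi=\Pi E_Z(\tilde p\phi)$. By (A1) and (A2), $\Gamma\Xi_h=\mathrm{Id}+O(\eta)$ on $\mathcal P$. For small $\eta$ it thus has an inverse of norm at most 2. Define

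$$\phi_j=S^*\psi_j^*+\Xi_h(\Gamma\Xi_h)^{-1}\,\Pi E_Z\big\{e^{\Delta x}p^*S^*(\psi^*_j-\theta_jx)-\tilde pS^*\psi_j^*\big\}, \tag{A3}$$

and set $\tilde S(t)=1-\sum_j\int_0^t\phi_j$ and $\tilde\psi_j=\phi_j/\tilde S$. The correction term in (A3) is $O(\eta)$. Hence $\tilde S=S^*+O(\eta)$ and $\tilde\psi_j=\psi_j^*+O(\eta)$. For small $\eta$, the new hazards are bounded and bounded away from zero, and $\tilde S=\exp(-\sum_j\int\tilde\psi_j)$.

Applying $\Gamma$ to (A3) shows that
$$E_Z(\tilde p\phi_j)\sim e^{\Delta x}E_Z\{p^*S^*(\psi_j^*-\theta_jx)\}.$$
Summed over $j$, the right side is minus the time derivative of $e^{\Delta x}E_Z(p^*S^*)$. Integrating and using (A2) gives the first relation below. Adding $\tilde\beta_jx$ times that relation to the last display gives the second:

$$\begin{aligned}E_Z(\tilde p\tilde S)&\sim e^{\Delta x}E_Z(p^*S^*),\\ E_Z\{\tilde p\tilde S(\tilde\psi_j+\tilde\beta_jx)\}&\sim e^{\Delta x}E_Z\{p^*S^*(\psi_j^*+\beta_jx)\}.\end{aligned} \tag{A4}$$

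After multiplication by $e^{-(\tilde A+\tilde B)x}$, these relations say that $f$ and $f_j$ are the same in both models. Together with the $O(\eta)$ bounds, they also give (A2) for the extended history $(h,t,j)$.

There are at most $K$ steps, so a single positive $\eta$ suffices for all of them, and it can be taken to be a non-decreasing function of $\nu(h)$. The maps used are built from pointwise operations, integrals and convergent series, so $\tilde\psi_j$ is jointly measurable. $\square$

### Proof of Theorem 3

*An equation for the error.* We treat one rotation, argue by induction on $k$, and condition on groups $1,\dots,k-1$. Write $d=\hat d$ and $W=W_{d+1}$, and let $I$ be the set of the $d$ selected events. Put
$$D_j=\hat B_{kj}-B_{kj},\qquad D=\sum_jD_j,\qquad F(h)=\hat A_k(h)-A(h).$$
We work on events where $\|F\|=\sup_h|F(h)|\le1$. For $|y|\le1$ define
$$\begin{aligned}\hat a(t,y)&=\mathbb P_k\big[We^{\{\hat A_k+B_k(t)+y\}X}R_k(t)X\big],\\ \hat b_j(t,y)&=\mathbb P_k\big[We^{\{\hat A_k+B_k(t)+y\}X}R_k(t)\psi_j(t,H_{k-1},U)\big].\end{aligned}$$
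With $dh=dt_1\cdots dt_{k-1}$ along the path, their expectations are
$$a^\circ(t,y)=\int E\big[WXe^{\{F(h)+y\}X}pS\big]dh,\qquad b^\circ_j(t,y)=\int E\big[We^{\{F(h)+y\}X}pS\psi_j\big]dh.$$
Uniformly over $\mathcal C$,
$$E\sup_{t,y}|\hat a-a^\circ|+\sup_tE\sup_y|\hat b_j-b_j^\circ|\le Cn^{-1/2}.$$
To see this, expand $e^{\{B_k(t)+y\}X}$ in powers of $X$. For $\hat b_j$, bound each term by its standard deviation. For $\hat a$, each term is an empirical survival function with bounded weights, to which symmetrisation and Doob's inequality apply.

Let $dN^\circ_{kj}=dN_{kj}-R_k(\psi_j+\beta_{kj}X)\,dt$. These are martingale increments in the filtration that contains $(G,X,U,H_{k-1})$ for all subjects at time zero. As long as the denominators are non-zero, (8) gives

$$D_j(t)=\int_0^t\frac{\hat b_j\{s,D(s-)\}}{\hat a\{s,D(s-)\}}\,ds+\int_0^t\frac{\mathbb P_k\big[We^{\{\hat A_k+\hat B_k(s-)\}X}dN_{kj}^\circ(s)\big]}{\hat a\{s,D(s-)\}}. \tag{A5}$$

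*Part (b).* We may assume that $M$ is large, since the claim is otherwise trivial for large $C$. The constants $c$ and $C$ below depend neither on $M$ nor on the model in $\mathcal C$.

Let $e_i=|B_{ij_i}(\tau)|$, which equals $\int_0^\tau|\beta_{ij_i}|$ by (E1), and write $e_{I'}=\prod_{i\in I'}e_i$. By induction, outside an event of probability $CM^{-1/2}+o(1)$, the errors at each stage $i<k$ are at most $M^in^{-1/(2i)}=o(n^{-1/(2k)})$. For large $n$ we then have
$$\|F\|\le\gamma,\qquad e_i\ge M\gamma/2\ \ (i\in I),\qquad e_i\le2\gamma\ \ (i\notin I).$$
In particular $e_I\ge n^{-(k-1)/(2k)}$, so $n^{-1/2}/e_I\le\gamma$.

Put $\rho=M^{1/2}\gamma$. We claim that, for large $n$ and $|y|\le\rho$,

$$|a^\circ(t,y)|\ge2c\,e_I,\qquad|b_j^\circ(t,y)|\le Ce_I(|y|+\gamma). \tag{A6}$$

Expand (2) as a sum over the sets $I'$ of factors that contribute $\beta_{(i)}x$. Let $\omega=\|F\|+|y|$, so that $\omega\le2\rho$. By (4) and Taylor expansion,
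$$\big|E[WX^qe^{\{F(h)+y\}X}\mid U]\big|\le C\omega^{(d+1-q)_+}.$$
Let $u=|I\setminus I'|$ and $v=|I'\setminus I|$, so that $d-|I'|=u-v$. The set $I'$ contributes at most $Ce_{I'}\omega^{(u-v)_+}$ to $|a^\circ|$ and at most $Ce_{I'}\omega^{(u-v+1)_+}$ to $|b_j^\circ|$. Also $e_{I'}\le Ce_IM^{-u}\gamma^{v-u}$. There are three cases.

* If $u<v$, both contributions are at most $Ce_I\gamma$.
* If $u\ge v$ and $I'\ne I$, then $u\ge1$. The contributions are at most $Ce_IM^{-1/2}$ and $Ce_I\omega$ respectively.
* If $I'=I$, the contribution to $|b_j^\circ|$ is at most $Ce_I\omega$. The contribution to $a^\circ$ is
$$\int E\Big\{\kappa(U)\,S\prod_iS_{(i)}\prod_{i\notin I}\psi_{(i)}\Big\}\prod_{i\in I}\beta_{(i)}\,dh+O(e_I\omega).$$
By (P), (E1) and monotonicity, the integral is at least a constant times $e_I$ in absolute value. Here $E\kappa=E(WX^{d+1})>0$ is the same throughout $\mathcal C$.

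Taking $M$ large, and then $n$ large, proves (A6).

Let $\sigma=\inf\{t:|D(t)|>\rho\}\wedge\tau$. Since $n^{-1/2}/e_I\to0$, the event $\Omega=\{\sup|\hat a-a^\circ|\le ce_I\}$ has probability tending to one, uniformly over $\mathcal C$. On $\Omega$, the denominators in (A5) are at least $ce_I$ in absolute value up to time $\sigma$.

Insert the predictable indicator of $\{s\le\sigma,\ |\hat a|\ge ce_I\}$ into the martingale integral in (A5). This changes nothing on $\Omega$ up to time $\sigma$. By Doob's inequality, the expected supremum of that integral is at most $Cn^{-1/2}/e_I$. Hence, on $\Omega$ and for $t\le\sigma$,
$$\sum_j|D_j(t)|\le C\int_0^t|D(s)|\,ds+C\gamma+Y,$$
for a random variable $Y\ge0$ with $EY\le Cn^{-1/2}/e_I\le C\gamma$.

Gronwall's and Markov's inequalities give $\sup_{t\le\sigma}\sum_j|D_j(t)|<\rho$ outside an event of probability $CM^{-1/2}+o(1)$. By right-continuity, this bound forces $\sigma=\tau$. As $\rho\le M^kn^{-1/(2k)}$, the induction is complete. A union bound over the rotations proves (b).

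*Part (a).* Fix the model. By induction the earlier errors are $O_p(n^{-1/2})$, so $I=\{i:e_i>0\}$ with probability tending to one. Only sets $I'\subseteq I$ now contribute to $a^\circ$ and $b_j^\circ$. For $|y|$ and $\|F\|$ below a small constant $\rho$, it follows that $|a^\circ|$ is bounded away from zero and $|b_j^\circ|\le C(|y|+\|F\|)$. The stopping argument above then gives $\|D_j\|_\infty=O_p(n^{-1/2})$.

With $A=A(H_{k-1})$, define
$$a_k(s)=E\big[We^{\{A+B_k(s)\}X}R_k(s)X\big],\qquad\mu_j(s,h)=E(WXpS\psi_j),$$
$$\zeta_{kj}(t)=\int_0^ta_k(s)^{-1}We^{\{A+B_k(s)\}X}\{dN_{kj}(s)-R_k(s)X\,dB_{kj}(s)\}.$$
By (3), $\mu_j$ is a functional of the observed data law. By Proposition 1, $\zeta_{kj}$ has mean zero.

The denominators in (A5) equal $a_k(s)+O_p(n^{-1/2})$, uniformly in $s$. By Lenglart's inequality, replacing the martingale integrand by its limit costs $o_p(n^{-1/2})$. In the drift term, Taylor expansion gives
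$$\hat b_j\{s,D(s-)\}=\mathbb P_k\Big(We^{\{A+B_k(s)\}X}R_k(s)\psi_j\big[1+X\{F(H_{k-1})+D(s-)\}\big]\Big)+O_p(n^{-1}).$$
The term of order zero has mean zero and is $O_p(n^{-1/2})$ in $L^1(ds)$. In the linear term, $\mathbb P_k$ can be replaced by an expectation at a cost of $O_p(n^{-1})$ in $L^1(ds)$. This is because $F$ is fixed given the earlier groups and $D(s-)$ is a common scalar factor. Therefore, uniformly in $t$,

$$D_j(t)=\mathbb P_k\zeta_{kj}(t)+\int_0^t\frac1{a_k(s)}\int\{F(h)+D(s)\}\mu_j(s,h)\,dh\,ds+o_p(n^{-1/2}). \tag{A7}$$

This is a linear Volterra equation with a bounded kernel. By induction, its solution is a fixed bounded linear function of $(\mathbb P_i\zeta_{ij})_{i\le k,\,j}$, up to $o_p(n^{-1/2})$. Averaging over the rotations replaces each $\mathbb P_i$ by the full sample average.

Each $\zeta_{ij}$ is the difference of two uniformly bounded, non-decreasing, right-continuous processes. Such processes obey the central limit theorem in the supremum norm (van der Vaart and Wellner, 1996, Example 2.11.16). The continuous mapping theorem gives (a).

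*Part (c).* Keep $(G,X,U)$ from any model in $\mathcal C$, and let $\lambda=(\underline\lambda+\overline\lambda)/2$. In a first model, give the first $k-1$ events of the path the hazard $\lambda+\beta x$, for a small $\beta>0$. Give all other transitions the hazard $\lambda$.

For a second model, apply Step 2 of the previous proof to the first $k-1$ stages. At stage $k$ of the path, give type $j$ the effect $\theta_j=c_0\beta$ and the other types no effect. Define $\tilde\psi$ there by (A3), with $\tilde p=p^*$, $S^*=S$ and $\psi^*=\lambda$. In that formula, now let $\mathcal P$ be the polynomials of degree less than $k$, and let $\Pi$ truncate a power series to its terms of degree less than $k$. Leave all other hazards equal to $\lambda$.

In the variable $y=\beta x$ we have $\lambda_{(i)}=\lambda+y$, $\theta_jx=c_0y$ and $\Delta(t)x=c_0ty$. So (A3) does not involve $\beta$, and it gives $\tilde\psi=\lambda+O(c_0)$. For small fixed $\varepsilon$ and $c_0$, both models thus belong to $\mathcal C$ for all small $\beta$.

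The derivation of (A4) remains valid when $\sim$ means equality of power series modulo $y^k$. The functions involved have uniformly bounded $k$th derivatives in $y\in[0,1]$, and $0\le y\le\beta$. The observed data densities of the two models, given $(G,X)$, therefore differ by $O(\beta^k)$ uniformly. The first density is bounded away from zero, so the chi-squared divergence is $O(\beta^{2k})$.

Take $\beta=c_1n^{-1/(2k)}$ with $c_1$ small. The laws of $n$ observations are then within total variation distance $1/2$, while the two values of $B_{kj}(t)$ differ by $c_0\beta t$. Under at least one of the two models, any estimator errs by $c_0\beta t/2$ or more with probability at least $1/4$. $\square$
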